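# Gradient projection on fixed sample paths for linear-convex stochastic optimal control with an expected integral state constraint: an anticipative limit and sharp error estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the gradient projection method for stochastic optimal control with deterministic controls, when it uses $N$ Euler steps, one fixed set of $L$ Brownian paths, and pathwise gradients. The main results concern linear state equations with one expected integral state constraint, convex state costs and a strongly convex control cost, all with Lipschitz gradients. As $N,L\to\infty$ and $N/L$ tends to a finite limit, we identify the limits of the computed value, the multiplier and the distribution of the control. They are given by a continuous-time control problem in which oscillation of the control gives access to a drift that may depend on the future noise. For bounded $N/L$, the sampling error of the control has exact order $(N/L)^{1/2}$ under an explicit condition that the control acts on the noise. First order accuracy then requires order $N^3$ paths. Under further regularity, a multiscale antithetic sample reduces this to $N^{2+o(1)}$. For nonlinear problems with bounded smooth data, a compact convex control set, no state constraint and a continuous interior optimal control acting on the noise, the sampled minimum is consistent if and only if $N/L\to0$.

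## 1 Introduction

This paper determines how many simulated paths the gradient projection method needs for a class of stochastic optimal control problems (SOCPs), and what it computes when it has too few. Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with its completed natural filtration. Over deterministic controls $u\in L^2([0,T];\mathbb R^m)$, we minimize

$$J(u):=\mathbb E\Big[\int_0^T\big(h(y^u_t)+j(u(t))\big)dt+g(y^u_T)\Big]\tag{1.1}$$

subject to the state equation and the expected integral state constraint

$$dy^u_t=b(y^u_t,u)\,dt+\sigma(y^u_t,u)\,dW_t,\qquad y^u_0=y_0\in\mathbb R^n,\tag{1.2}$$

$$G(u):=\int_0^T\mathbb E[c\cdot y^u_t]\,dt-\delta\le0.\tag{1.3}$$

Gradient projection methods based on the stochastic maximum principle were analysed in [2]. Wang and Liu [1] treated the constraint (1.3) for linear drift by means of an explicit multiplier; see [3] for parabolic equations and [4] for duality under expectation constraints. The algorithm of [1] draws $L$ paths once and reuses them in every iteration. Its error bound is of first order in $\Delta t=T/N$ up to regression errors. It requires $L$ to be at least of order $N^2$, and the optimal choice of parameters is left open.

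Reusing the paths makes the control depend on the noise that it multiplies. For a fixed time grid, consistency of the sample average approximation is proved in [6]. Monte Carlo rates for ordinary differential equations with random inputs are given in [7]. Javeed and Milz [8] obtain a sharp term $(N/L)^{1/2}$ in the value error of sampled Bellman recursions, and remove it by centring the increments. Their samples are recombined independently at each step, whereas here whole paths are kept. Reppen and Soner [9] show, for fixed dates, that trained policies reach the fully anticipative value as their capacity tends to infinity. To our knowledge, the limit in which the number of time steps is proportional to the number of paths has not been identified.

We study the version of the method that computes the gradient along each path, without regression (compare [5]), and projects exactly onto the sampled constraint. The first three results below concern linear state equations and convex costs (Assumption 2.1). Multiplicative noise and random coefficients are allowed in the first two.

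1. If $N/(LT)\to\kappa<\infty$, the value, the multiplier and the distribution of the control converge to those of the explicit problem (2.6) (Theorem 4.3). In that problem the control is randomized, and its random part pays for an anticipative drift of relative size $\sqrt\kappa$. The limiting value is correct exactly when $\kappa s_*=0$, where the constant $s_*$ in (2.3) measures the action of the control on the noise (Corollary 4.5).
2. If $s_*>0$ and $N/L$ is bounded, the control error has the exact order of the temporal error plus $(N/L)^{1/2}$ (Theorem 4.4). Thus first order accuracy requires order $N^3$ paths. Example 5.3 exhibits the same requirement for the regression algorithm of [1].
3. For deterministic Lipschitz coefficients, a Lipschitz optimal control and a first order temporal error, a fixed sample of $N^{2+o(1)}$ dependent paths gives first order accuracy on dyadic grids (Theorem 4.6).
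4. For nonlinear Lipschitz equations, bounded Lipschitz costs and a compact control set, the sampled cost has uniform error $O((mN/L)^{1/2})$. Without a state constraint, and under smoothness and nondegeneracy conditions, the sampled minimum is consistent exactly when $N/L\to0$ (Theorem 4.7). We do not identify the proportional limit for nonlinear equations.

The proofs use leave-one-out stability [11] and Gaussian conditioning [12, 13, 14]. Passing from the iterates of an algorithm to the minimizer by convexity is a known device, used for instance in [15]. The intermediate Proposition 4.2 is a relative of the convex Gaussian min-max theorem [16] and its matrix version [17]. We prove it directly in the form needed here.

Section 2 states the assumptions and the limit problem. Section 3 presents the method and reduces it to a coarse time grid. Section 4 contains the limit theorem and the error estimates, and Section 5 gives exactly solvable examples.

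## 2 Optimality condition and limit problem

We use the following notation.

- $(u,v)$ and $\|u\|$ are the $L^2$ inner product and norm of controls. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$.
- $\mathbb Y:=L^2([0,T];\mathbb R^n)\times\mathbb R^n$ contains a path together with its terminal value. Its norm, like Euclidean and Frobenius norms, is written $|\cdot|$.
- $W^0_t:=t$.
- $X=O_P(Y)$ means that $X/Y$ is bounded in probability, and $X=o_P(Y)$ that it tends to zero in probability.
- $\mathcal W$ is the quadratic Wasserstein distance between measures of equal mass.

**Assumption 2.1.** The state equation is

$$dy_t=\sum_{i=0}^d\big(A^i_ty_t+B^i_tu(t)+a^i_t\big)dW^i_t,\tag{2.1}$$

with bounded, adapted, continuous coefficients. The functions $h,g$ are convex, $j$ is $c_j$-strongly convex, and all three have Lipschitz gradients. The affine functional $G$ is not constant.

This assumption is in force except in Section 4.4. We fix $\psi\in L^2$ with $(G',\psi)=1$.

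Let $d\Gamma=\sum_{i\ge0}A^i\Gamma\,dW^i$ with $\Gamma_0=I$. Put $\Lambda^i=\Gamma^{-1}B^i$ for $i\ge1$, and $\Lambda^0=\Gamma^{-1}(B^0-\sum_{i\ge1}A^iB^i)$. These processes are continuous in every $L^p$. If $y^\circ$ is the state for $u=0$, Itô's formula gives

$$y^u_t=y^\circ_t+\Gamma_t\sum_{i=0}^d\int_0^t\Lambda^i_su(s)\,dW^i_s.\tag{2.2}$$

For $\mu\in\mathbb R$, define on $\mathbb Y$ the convex function

$$\Phi_\mu(y):=\int_0^T\big(h(y_t)+\mu\,c\cdot y_t\big)dt+g(y_T)-\mu\delta.$$

The SOCP has a unique solution $u^*$, with state $y^*$ and value $V$. Its multiplier $\mu^*\ge0$ satisfies $J'(u^*)+\mu^*G'=0$ and $\mu^*G(u^*)=0$. We introduce

$$P_t:=\Gamma_t^{-\top}\Big(\Gamma_T^\top\nabla g(y^*_T)+\int_t^T\Gamma_s^\top\big(\nabla h(y^*_s)+\mu^*c\big)ds\Big),\qquad s_*:=\sum_{i=1}^d\mathbb E\int_0^T|B^{i\top}_tP_t|^2dt.\tag{2.3}$$

The process $P$ is the pathwise adjoint. The usual adjoint process is $\mathbb E[P_t|\mathcal F_t]$.

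**Definition 2.2.** Fix $\kappa\ge0$. An *admissible pair* $(u,\eta)$ consists of the following, for some integer $q\ge0$.

- A square integrable function $u_t=u(t,\xi)\in\mathbb R^m$ of time and of a standard Gaussian vector $\xi\in\mathbb R^q$. Expectation in $\xi$ is written $\mathbb E'$, and $\|u\|^2=\int_0^T\mathbb E'|u_t|^2dt$.
- A measurable, **not necessarily adapted**, process $\eta_t\in\mathbb R^{q\times d}$ with $\mathbb E[\eta_t\eta_t^\top]\le I_q$ for a.e. $t$. It is defined on a probability space carrying $W$ and $m$-dimensional Brownian motions $X^1,\dots,X^d$, these Brownian motions being independent.

Set

$$\bar u_t=\mathbb E'u_t,\qquad\Sigma_t=\operatorname{Cov}'(u_t),\qquad R_t=\mathbb E'[u_t\xi^\top],\qquad\theta_t=\sqrt\kappa\,R_t\eta_t,$$

and let $\theta^i$ be the $i$th column of $\theta$. The state of the pair is

$$y_t=y^\circ_t+\Gamma_t\sum_{i=0}^d\int_0^t\Lambda^i_s\,dZ^i_s,\qquad dZ^0=\bar u\,dt,\quad dZ^i=\bar u\,dW^i+\Sigma^{1/2}dX^i+\theta^idt\quad(i\ge1).\tag{2.4}$$

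Itô integrals are taken in the filtration of $(W,X)$, and integrals of $\theta$ are taken pathwise. Formula (2.4) is the variation of constants solution of

$$dy=\sum_{i=0}^d(A^iy+B^i\bar u+a^i)\,dW^i+\sum_{i=1}^dB^i\big(\Sigma^{1/2}dX^i+\theta^idt\big).$$

The extra noise $X$ is familiar from relaxed control [10]. The anticipative drift $\theta$ is the effect of sampling. By Bessel's inequality,

$$\mathbb E\int_0^T|\theta_t|^2dt\le\kappa\int_0^T|R_t|^2dt\le\kappa\|u-\bar u\|^2.\tag{2.5}$$

Hölder's inequality then gives $\|y\|_{3/2}\le C(1+\|u\|)$. So we may define

$$\mathcal J(u,\eta)=\int_0^T\mathbb E'j(u_t)dt+\mathbb E\Phi_0(y)\in(-\infty,\infty],\qquad\mathcal G(u,\eta)=\int_0^T\mathbb E[c\cdot y_t]dt-\delta.$$

The *limit problem* is

$$V_\kappa:=\inf\{\mathcal J(u,\eta):(u,\eta)\text{ admissible},\ \mathcal G(u,\eta)\le0\}.\tag{2.6}$$

Its Lagrangian is $\mathcal L_\mu=\mathcal J+\mu\mathcal G$, and its dual function is $D_\kappa(\mu)=\inf\mathcal L_\mu$.

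The *distribution* $\nu^u$ of a control is the image of $dt\otimes\operatorname{Law}(\xi)$ under $(t,\xi)\mapsto(t,u(t,\xi))$. Note that $\mathcal W(\nu^u,\nu^v)\le\|u-v\|$.

**Lemma 2.3.** Every admissible pair satisfies

$$\mathcal L_{\mu^*}(u,\eta)\ge V+\frac{c_j}2\|u-u^*\|^2-\sqrt{\kappa s_*}\,\|u-u^*\|.$$

*Proof.* Use strong convexity of $j$ at $u^*$ and convexity of $\Phi_{\mu^*}$ at $y^*$. The terms linear in $\bar u-u^*$ add up to $(J'(u^*)+\mu^*G',\bar u-u^*)=0$. The term containing $dX$ has mean zero conditionally on $W$. The remaining term is $\sum_{i\ge1}\mathbb E\int P_t\cdot B^i_t\theta^i_tdt$. It is bounded by (2.5), since $\|u-\bar u\|\le\|u-u^*\|$. ∎

## 3 Gradient projection method and temporal discretization

### 3.1 The method on fixed paths

Let $t_k=k\Delta t$ and $\Delta W^i_k=W^i_{t_{k+1}}-W^i_{t_k}$. Let $U_N$ be the space of step controls on this grid. The Euler scheme is

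$$y_{k+1}=y_k+\sum_{i=0}^d\big(A^i_{t_k}y_k+B^i_{t_k}u_k+a^i_{t_k}\big)\Delta W^i_k.$$

Its step interpolation and terminal value define $y^N(u)=y^N(0)+Su\in\mathbb Y$, where $S$ is a random linear map. The gradient $\gamma=S^*\nabla\Phi_\mu(y^N(u))$ along one path is

$$\gamma_k=\sum_{i=0}^dB^{i\top}_{t_k}P_{k+1}\frac{\Delta W^i_k}{\Delta t},\qquad P_k=P_{k+1}+\sum_{i=0}^dA^{i\top}_{t_k}P_{k+1}\Delta W^i_k+\big(\nabla h(y_k)+\mu c\big)\Delta t,\tag{3.1}$$

with $P_N=\nabla g(y_N)$.

Let $J_N,G_N$ be the functionals (1.1), (1.3) with $y^N(u)$ in place of $y^u$. Replacing expectations by averages over $L$ independent paths, indexed by $\lambda$, gives $\hat J,\hat G$. The gradient projection iteration is

$$u^{\iota+\frac12}=u^\iota-\rho\hat J'(u^\iota),\qquad\mu^\iota=\frac{\max\{\hat G(u^{\iota+\frac12}),0\}}{\rho\|\hat G'\|^2},\qquad u^{\iota+1}=u^{\iota+\frac12}-\rho\mu^\iota\hat G'.$$

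If $\hat G'\ne0$ and $\rho$ is small, this is a contraction. It converges to the solution $\hat u$ and the multiplier $\hat\mu$ of

$$\hat V:=\min\{\hat J(u):u\in U_N,\ \hat G(u)\le0\}.$$

Until Section 4.4, we let $N,L\to\infty$ with

$$\kappa_N:=\frac1{L\Delta t}=\frac N{LT}\quad\text{bounded.}$$

**Lemma 3.1.** For $p\ge2$ there are $C$ and $\omega_N\to0$ such that all deterministic $u\in U_N$ satisfy

$$\|y^N(u)\|_p\le C(1+\|u\|),\qquad\|y^N(u)-y^u\|_p\le\omega_N(1+\|u\|).$$

The Euler propagator from $t_k$ to $t_{k'}$ differs from $\Gamma_{t_{k'}}\Gamma_{t_k}^{-1}$ by at most $\omega_N$ in $L^p$. For deterministic Lipschitz coefficients, $\omega_N=O(\Delta t^{1/2})$.

Moreover, if a random linear map $S':U_N\to\mathbb Y$ satisfies $\|S'u\|_p\le\beta\|u\|$ for all deterministic $u$, then

$$\big\||S'|_{\rm op}\big\|_p\le\beta\sqrt{mN}.\tag{3.2}$$

*Proof.* The Burkholder–Davis–Gundy (BDG), Minkowski and Gronwall inequalities give the moment bounds. For $t\in[t_k,t_{k+1}]$ they also give

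$$\|y^u_t-y^u_{t_k}\|_p^2\le C\Delta t(1+\|u\|^2)+C\int_{t_k}^t|u|^2ds.$$

The time integral of the right side is at most $C\Delta t(1+\|u\|^2)$. The usual Gronwall estimate for the Euler error therefore applies, with $\omega_N$ a multiple of $\Delta t^{1/2}$ plus the $L^{2p}$ modulus of continuity of the coefficients. It applies equally to the propagators. For (3.2), bound the operator norm by the Hilbert–Schmidt norm and use Minkowski's inequality. ∎

Write $\hat F_\mu=\hat J+\mu\hat G$. Let $\hat u_\mu$ be its minimizer and $\hat D(\mu)$ its minimum.

**Lemma 3.2.** We have $\mathbb E\|\hat G'\|^2\le C$. There is $c_0>0$ such that, with probability tending to one, for all $\mu,\mu'\in\mathbb R$,

$$-\frac{\|\hat G'\|^2}{2c_j}(\mu'-\mu)^2\le\hat D(\mu')-\hat D(\mu)-\hat G(\hat u_\mu)(\mu'-\mu)\le-c_0(\mu'-\mu)^2,\tag{3.3}$$

and $\|\hat u_{\mu'}-\hat u_\mu\|\le\|\hat G'\|\,|\mu'-\mu|/c_j$. On this event $\hat\mu$ maximizes $\hat D$ on $[0,\infty)$, $\hat u=\hat u_{\hat\mu}$ and $\hat V=\hat D(\hat\mu)$.

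*Proof.* The vector $\hat G'$ is an average of $L$ independent vectors with bounded mean and, by (3.2), second moment $O(N)$. This gives the first claim. The left inequality in (3.3) and the Lipschitz bound follow from strong convexity.

Let $\psi_N$ be the projection of $\psi$ onto $U_N$. By Chebyshev's inequality, $(\hat G',\psi_N)\to1$ in probability, and $L^{-1}\sum_\lambda|S_\lambda\psi_N|^2\le C$ with probability tending to one. Hence

$$\hat D(\mu')\le\hat F_{\mu'}(\hat u_\mu+s\psi_N)\le\hat D(\mu)+(\mu'-\mu)\big(\hat G(\hat u_\mu)+s(\hat G',\psi_N)\big)+Cs^2.$$

Minimizing in $s$ proves the right inequality. The rest is convex duality. ∎

The same argument applies to $(J_N,G_N)$ and to $(J,G)$. Let $u_N,\mu_N$ be the solution and multiplier for $(J_N,G_N)$. By Lemma 3.1 the dual functions converge, so $\mu_N\to\mu^*$ and $u_N\to u^*$. We call $\|u_N-u^*\|$ the *temporal error*.

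### 3.2 Reduction to a coarse grid

Consider a partition $0=\tau_0<\dots<\tau_M=T$ with intervals $I_l=[\tau_{l-1},\tau_l)$. Let $\chi_l$ be the indicator of the union of the cells $[t_k,t_{k+1})$ with $t_k\in I_l$.

**Lemma 3.3.** For each $\epsilon\in(0,1)$ there are a partition and a map

$$\mathcal Y(w,z)=\mathcal Y_0(w)+\sum_{l=1}^M\sum_{i=0}^d\Psi^i_l(w)z^i_l\in\mathbb Y,\qquad w\in\mathbb R^{Md},\quad z^i_l\in\mathbb R^m,$$

with $\mathcal Y_0,\Psi^i_l$ bounded and continuous, such that the following hold with $C$ independent of $\epsilon$.

(a) For an admissible pair let $\tilde y=\mathcal Y(w,z)$, where $w_l,z^i_l$ are the increments of $W,Z^i$ over $I_l$. Then $\|\tilde y\|_{3/2}\le C(1+\|u\|)$. If $\int|\theta|^2dt\le\vartheta^2$ almost surely, then

$$\|y\|_6\le C(1+\|u\|+\vartheta),\qquad\|y-\tilde y\|_6\le\epsilon(1+\|u\|+\vartheta).$$

(b) For $u\in U_N$ let $\tilde y^N(u)=\mathcal Y(w^N,z^N(u))$, where $w^N_l=\int\chi_l\,dW$ and $z^{N,i}_l(u)=\int\chi_lu\,dW^i$. For all large $N$ and all deterministic $u\in U_N$,

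$$\|y^N(u)-\tilde y^N(u)\|_6\le\epsilon(1+\|u\|).$$

*Proof.* The ranges of $\Gamma$ and $\Lambda^i$ in $L^{12}$ are compact. Conditional expectations given the dyadic increments of $W$ converge to the identity uniformly on these ranges. So for $\epsilon_1>0$ there is a dyadic partition of mesh at most $\epsilon_1^2$ with two properties:

- On $\overline{I_l}$, the variables $\Gamma_t,\Lambda^i_t$ are within $\epsilon_1$ in $L^{12}$ of bounded continuous functions $\tilde\Gamma_l,\tilde\Lambda^i_l$ of $w_1,\dots,w_{l-1}$.
- The path $y^\circ$ is within $\epsilon_1$ in $L^6$ of a bounded continuous function $\mathcal Y_0(w)$.

Regard $\tilde\Gamma,\tilde\Lambda^i$ as step processes and put $\Psi^i_l(t)=\mathbf 1_{t\ge\tau_l}\tilde\Gamma_t\tilde\Lambda^i_l$. Let $\tau(t)$ be the last partition point not exceeding $t$. The $i$th term of $y_t-\tilde y_t$ is

$$(\Gamma_t-\tilde\Gamma_t)\int_0^t\Lambda^idZ^i+\tilde\Gamma_t\int_0^{\tau(t)}(\Lambda^i-\tilde\Lambda^i)dZ^i+\tilde\Gamma_t\int_{\tau(t)}^t\Lambda^idZ^i.$$

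Apply Hölder's inequality, then BDG to the martingale part of $Z^i$ and Cauchy–Schwarz in time to the rest. The $L^6$ norm is at most

$$C\epsilon_1(\|u\|+\vartheta)+C\Big(\int_{\tau(t)}^t\mathbb E'|u_s|^2ds\Big)^{1/2}.$$

The last term vanishes at $T$ and has $L^2(dt)$ norm at most $C\epsilon_1\|u\|$. A small $\epsilon_1$ gives the error bound in (a). The moment bounds follow in the same way, using (2.5) and $\frac1{12}+\frac1{12}+\frac12=\frac23$.

For (b), move each $\tau_l$ in the integrals to the first $t_k\ge\tau_l$, and replace $w$ by $w^N$. The integrands remain adapted. Since $w^N\to w$ almost surely, the $L^{12}$ errors are at most $2\epsilon_1$ for large $N$. The same estimate then bounds $y^u-\tilde y^N(u)$, and Lemma 3.1 completes the proof. ∎

Fix $\mu$. Let $\tilde{\mathcal L}$ and $\tilde F$ be $\mathcal L_\mu$ and $\hat F_\mu$ with $\tilde y$ and $\tilde y^N$ in place of $y$ and $y^N$. Let $\tilde u$ minimize $\tilde F$.

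**Lemma 3.4.** For every admissible pair with $\|u\|\le r_0$ there is an admissible $(u,\eta')$ such that

$$\tilde{\mathcal L}(u,\eta')\le\mathcal L_\mu(u,\eta)+C\epsilon^{1/4},\qquad\mathcal L_\mu(u,\eta')\le\tilde{\mathcal L}(u,\eta)+C\epsilon^{1/4}.$$

Here $C$ depends on $r_0$ but not on $\epsilon$.

*Proof.* Let $\eta'=\eta\mathbf 1_E$, where $E=\{\int|\theta|^2dt\le\vartheta^2\}$. By (2.5), $\mathbb P(E^c)\le C\vartheta^{-2}$. The state is unchanged on $E$. On $E^c$ it equals the state for $\eta=0$, which is bounded in $L^6$.

We have $-C(1+|y|)\le\Phi_\mu(y)\le C(1+|y|^2)$. By the $L^{3/2}$ bounds, truncation therefore increases either Lagrangian by at most $C\,\mathbb P(E^c)^{1/3}$. After truncation, the two Lagrangians differ by at most $C\epsilon(1+\vartheta)^2$, by Lemma 3.3(a). Take $\vartheta=\epsilon^{-3/8}$. ∎

Lemma 3.3(b) concerns deterministic controls, while the minimizers depend on the sample. The next lemma closes this gap.

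**Lemma 3.5.** For all large $N$, with $C$ independent of $\epsilon$,

$$\mathbb E|\hat D(\mu)-\min\tilde F|+\mathbb E\|\hat u_\mu-\tilde u\|^2\le C\epsilon.$$

*Proof.* Let $u^-$ minimize $\hat F_\mu$ with the first path removed from the sum. It is independent of that path. By the argument used for $\hat G'$, the gradient of this reduced functional at zero has second moment at most $C(1+N/L)$. Hence $\mathbb E\|u^-\|^2\le C$. Strong convexity also gives

$$\|\hat u_\mu-u^-\|\le\frac CL|S_1|_{\rm op}\big(1+|y^N_1(u^-)|\big).$$

Let $x$ be one of the affine maps $y^N_1$, $\tilde y^N_1$, $y^N_1-\tilde y^N_1$, and let $x'$ be its linear part. Put $\beta=1$ in the first two cases and $\beta=\epsilon$ in the third. Then

$$|x(\hat u_\mu)|\le|x(u^-)|+\frac CL|x'|_{\rm op}|S_1|_{\rm op}\big(1+|y^N_1(u^-)|\big).$$

Condition on $u^-$ and use Hölder's inequality, Lemma 3.3(b) and (3.2) with $p=6$. This gives

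$$\|x(\hat u_\mu)\|_2\le C\beta(1+N/L)\le C\beta.$$

Now $|\Phi_\mu(y)-\Phi_\mu(\tilde y)|\le C(1+|y|+|\tilde y|)|y-\tilde y|$, and the paths are exchangeable. Thus $\mathbb E|(\hat F_\mu-\tilde F)(\hat u_\mu)|\le C\epsilon$. The same proof applies at $\tilde u$. These two bounds control the difference of the minima. They also control the minimizers, because

$$c_j\|\hat u_\mu-\tilde u\|^2\le(\hat F_\mu-\tilde F)(\tilde u)-(\hat F_\mu-\tilde F)(\hat u_\mu).\qquad∎$$

## 4 Limit of the fully discrete scheme and error estimates

### 4.1 The limit theorem

In this subsection $\kappa_N\to\kappa\in[0,\infty)$. Give *time vectors* in $\mathbb R^N$ the inner product $(v,v')=\Delta t\sum_kv_kv'_k$. Give *path vectors* in $(\mathbb R^d)^L$ the inner product $[\pi,\pi']=L^{-1}\sum_\lambda\pi_\lambda\cdot\pi'_\lambda$. The sample enters $\tilde F$ only through the Gaussian operator

$$(\mathsf Av)_\lambda=\sum_kv_k\Delta W_{k,\lambda},\qquad(\mathsf A^*\pi)_k=\frac1{L\Delta t}\sum_\lambda\pi_\lambda\cdot\Delta W_{k,\lambda}.$$

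For deterministic unit vectors, the entries of $\mathsf Av$ and $\mathsf A^*\pi$ have variances $1$ and $\kappa_N$ respectively. By the standard norm bound for Gaussian matrices [19], $|\mathsf A|_{\rm op}\le C$ with probability tending to one.

A *finite computation* is a list of time and path vectors, of fixed length, in which each vector is obtained in one of three ways:

1. It is one of the $\chi_l$.
2. It results from applying a fixed continuous function of linear growth, entry by entry, to earlier vectors of the same kind and to averages of earlier vectors.
3. It results from applying $\mathsf A$ or $\mathsf A^*$ to an earlier vector.

The next lemma is a form of the conditioning technique of [12, 13, 14].

**Lemma 4.1.** For every finite computation there exist:

- finitely many independent standard Gaussian variables $\zeta_\alpha\in\mathbb R^d$ and $\xi_1,\dots,\xi_q\in\mathbb R$;
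- orthonormal scalar functions $e_\alpha$ of $(t,\xi)$, and orthonormal $\mathbb R^d$-valued functions $f_1,\dots,f_q$ of $\zeta$;
- a square integrable *representative* of each vector. For a path vector it is a function of $\zeta$. For a time vector it is a function of $(t,\xi)$, constant in $t$ on each $I_l$.

Write $[\pi,\pi']=\mathbb E[\pi\cdot\pi']$ for path representatives, and define the mutually adjoint operators

$$\mathbb Av=\sum_\alpha(v,e_\alpha)\zeta_\alpha+\sqrt\kappa\sum_\beta(v,\xi_\beta)f_\beta,\qquad\mathbb A^*\pi=\sum_\alpha[\pi,\zeta_\alpha]e_\alpha+\sqrt\kappa\sum_\beta[\pi,f_\beta]\xi_\beta.\tag{4.1}$$

Then the following hold.

(i) The joint empirical law of the path vectors, and that of the time vectors together with $t$, converge in $\mathcal W$, in probability, to the laws of the representatives.

(ii) Steps of types 1 and 2 hold for the representatives, with $\chi_l$ represented by $\mathbf 1_{I_l}$.

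(iii) If $\mathsf A$ is applied to a vector represented by $v$, then $v\in\operatorname{span}(e_\alpha)$ and the result is represented by $\mathbb Av$. The corresponding statement holds for $\mathsf A^*$, $\operatorname{span}(f_\beta)$ and $\mathbb A^*$.

*Proof.* Along with the representatives we construct independent standard Gaussian arrays $\hat\zeta_\alpha\in(\mathbb R^d)^L$ and $\hat\xi_\beta\in\mathbb R^N$. The *sample* of a representative is its evaluation at the entries of these arrays and at the times $t_k$. We show by induction that each vector differs from the sample of its representative by $o_P(1)$ in norm. The law of large numbers then gives (i) and the convergence of inner products.

Steps of types 1 and 2 preserve this property, by uniform continuity on compact sets and uniform square integrability of the samples.

For type 3, let $\hat e_\alpha,\hat f_\beta$ be the Gram–Schmidt orthonormalizations of the samples of $e_\alpha,f_\beta$. We include in the induction hypothesis that $\mathsf A\hat e_\alpha$ and $\mathsf A^*\hat f_\beta$ are represented by $\mathbb Ae_\alpha$ and $\mathbb A^*f_\beta$. Let $\mathcal S$ be the $\sigma$-field generated by these vectors and the arrays constructed so far. Each direction was chosen as a function of information already revealed. By rotational invariance, conditionally on $\mathcal S$, the compression of $\mathsf A$ to the orthogonal complements of the two spans is therefore still centred Gaussian with its original covariance.

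Suppose that $\mathsf A$ is applied to a vector represented by $v$. If $v\in\operatorname{span}(e_\alpha)$, the claim follows from linearity and the norm bound. Otherwise let $e$ be the normalized component of $v$ orthogonal to this span, and add it to the family. Then

$$\mathsf A\hat e=\sum_\beta(\hat e,\mathsf A^*\hat f_\beta)\hat f_\beta+\hat\zeta-\Pi\hat\zeta.$$

Here $\Pi$ projects onto $\operatorname{span}(\hat f_\beta)$. The array $\hat\zeta$, completed in the range of $\Pi$ by auxiliary Gaussian variables, is standard and independent of $\mathcal S$.

The squared norm of $\Pi\hat\zeta$ has mean $q/L\to0$. Also $(\hat e,\mathsf A^*\hat f_\beta)\to\sqrt\kappa(e,\xi_\beta)$, because $e\perp e_\alpha$. So $\mathsf A\hat e$ is represented by $\mathbb Ae$, once the new pair $(e,\zeta)$ is included in (4.1). Earlier identities are unchanged, since $e\perp e_\alpha$ and $[f_\beta,\zeta]=0$.

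The argument for $\mathsf A^*$ is symmetric, with $\sqrt{\kappa_N}\,\hat\xi$ in place of $\hat\zeta$. ∎

**Proposition 4.2.** Fix $\mu$ and the coarse model of Lemma 3.3 with tolerance $\epsilon$. There is an admissible pair $(u^\sharp,\eta^\sharp)$ such that, with probability tending to one,

$$|\min\tilde F-\tilde{\mathcal L}(u^\sharp,\eta^\sharp)|\le\epsilon,\qquad\mathcal W(\nu^{\tilde u},\nu^{u^\sharp})\le\epsilon.\tag{4.2}$$

Moreover, every admissible pair satisfies

$$\tilde{\mathcal L}(u,\eta)\ge\tilde{\mathcal L}(u^\sharp,\eta^\sharp)-\epsilon+\frac{c_j}4\mathcal W(\nu^u,\nu^{u^\sharp})^2.\tag{4.3}$$

*Proof.* **Step 1: an almost stationary point.** Let $\varphi(w,z)=\Phi_\mu(\mathcal Y(w,z))$. It is convex in $z$. Its gradient $\nabla_z\varphi$ is continuous, uniformly Lipschitz in $z$, and bounded at $z=0$. Denote the components of this gradient by $\pi^0_l\in\mathbb R^m$ and $\pi_l=(\pi^1_l,\dots,\pi^d_l)\in\mathbb R^{m\times d}$. With operators acting row by row, we have $w^N_l=\mathsf A\chi_l$, $(z^{N,i}_l)_{i\ge1}=\mathsf A(\chi_lu)$, and

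$$\tilde F'(u)=\nabla j(u)+\sum_l\chi_l\Big(\frac1L\sum_\lambda\pi^0_{l,\lambda}+\mathsf A^*\pi_l\Big).$$

On the event $|\mathsf A|_{\rm op}\le C$, both $\|\tilde F'(0)\|$ and the Lipschitz constant of $\tilde F'$ have deterministic bounds. Given $\epsilon_1>0$, a fixed number of gradient steps from zero therefore produces $u^\iota$ with $\|\tilde F'(u^\iota)\|\le\epsilon_1$.

These steps and the evaluation of $\tilde F'(u^\iota)$ form a finite computation. Let $u^\sharp$ represent $u^\iota$, and put $w_l=\mathbb A\mathbf 1_{I_l}$. For an $\mathbb R^m$-valued $v$, define $z(v)$ by

$$z^0_l(v)=\int_{I_l}\mathbb E'v_tdt,\qquad(z^i_l(v))_{i\ge1}=\mathbb A(\mathbf 1_{I_l}v).$$

From now on let $\pi=\nabla_z\varphi(w,z(u^\sharp))$. The rows of each $\pi_l$ lie in $\operatorname{span}(f_\beta)$. The representative $r$ of $\tilde F'(u^\iota)$ satisfies

$$\|r\|\le\epsilon_1,\qquad(r,v)=(\nabla j(u^\sharp),v)+\mathbb E[\pi\cdot z(v)].\tag{4.4}$$

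The identity also holds when $v$ depends on further independent Gaussian variables.

**Step 2: admissibility.** Let $f$ be the $q\times d$ matrix with rows $f_\beta$, so that $\mathbb E[ff^\top]=I_q$. By (4.1),

$$\mathbb A(\mathbf 1_{I_l}u^\sharp)=x_l+\sqrt\kappa\int_{I_l}R^\sharp_tf\,dt,\qquad x_l:=\sum_\alpha(\mathbf 1_{I_l}u^\sharp,e_\alpha)\zeta_\alpha^\top.$$

The functions $\mathbf 1_{I_l}$ and the components of $\mathbf 1_{I_l}u^\sharp$ lie in $\operatorname{span}(e_\alpha)$. Hence the $d$ columns of $(w_l,x_l)_l$ are independent centred Gaussian vectors, whose covariance is the Gram matrix of $(\mathbf 1_{I_l},\mathbf 1_{I_l}u^\sharp)_l$. This is exactly the joint law of the increments of $W$ and of the martingale parts of $Z$ in (2.4).

After extending the probability space, we may thus realize these variables as those increments. Then $\eta^\sharp_t:=f$ makes $(u^\sharp,\eta^\sharp)$ admissible. By Lemma 4.1(i), $\tilde F(u^\iota)\to\tilde{\mathcal L}(u^\sharp,\eta^\sharp)$ and $\nu^{u^\iota}\to\nu^{u^\sharp}$. Strong convexity gives $\|u^\iota-\tilde u\|\le\epsilon_1/c_j$ and $\tilde F(u^\iota)-\min\tilde F\le\epsilon_1^2/(2c_j)$. This proves (4.2) for small $\epsilon_1$.

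**Step 3: coupling with a competitor.** The limit problem is not convex in $(u,\eta)$. To use (4.4), we need a suitable coupling.

Let $(u,\eta)$ be admissible, and let $Q$ be the Gram matrix of $(\mathbf 1_{I_l},\mathbf 1_{I_l}u)_l$. Let $\mathbf x$ collect the increments of $W$ and of the martingale parts of $Z$. Its columns are independent with law $N(0,Q)$. Replacing $\eta_t$ by $\mathbb E[\eta_t|\mathbf x]$ preserves admissibility and, by Jensen's inequality, does not increase $\tilde{\mathcal L}$. So assume $\eta_t=\eta(t,\mathbf x)$.

Let $\mathcal K$ be the set of matrices $K$, with columns indexed by $\alpha$, such that $KK^\top\le Q$ and the row belonging to $\mathbf 1_{I_l}$ is $((\mathbf 1_{I_l},e_\alpha))_\alpha$. It is compact and convex. Realize $u$ with its Gaussian argument coupled to $\xi$ in any way. By Bessel's inequality, the matrix of inner products of $(\mathbf 1_{I_l},\mathbf 1_{I_l}u)_l$ with the $e_\alpha$ then lies in $\mathcal K$. In particular, $\mathcal K$ is nonempty.

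Let $\zeta$ be the matrix with rows $\zeta_\alpha$, and take new independent standard Gaussian variables $\zeta',\xi'$. For $K\in\mathcal K$ define successively

$$\mathbf x^K=K\zeta+(Q-KK^\top)^{1/2}\zeta',\qquad H_t=\mathbb E[\eta(t,\mathbf x^K)f^\top],$$

$$\xi^K_t=H_t\xi+(I-H_tH_t^\top)^{1/2}\xi',\qquad u^K_t=u(t,\xi^K_t).$$

The variable $\mathbf x^K$ has the law of $\mathbf x$. Its $W$-component equals $w$, because the corresponding diagonal entries, and hence rows, of $Q-KK^\top$ vanish. Bessel's inequality gives $H_tH_t^\top\le I$. So $\xi^K_t$ is standard Gaussian, and $\nu^{u^K}=\nu^u$.

Let $\mathcal T(K)\in\mathcal K$ be the matrix of inner products of $(\mathbf 1_{I_l},\mathbf 1_{I_l}u^K)_l$ with the $e_\alpha$. The map $\mathcal T$ is continuous. Indeed, if variables with a common law converge almost surely, then any square integrable function of them converges in $L^2$, as one sees by approximating it with bounded continuous functions. Apply this to $\eta(t,\cdot)$, then to $u(t,\cdot)$, and use dominated convergence in $t$. By Brouwer's theorem we may fix $K$ with $\mathcal T(K)=K$.

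**Step 4: verification.** Let $z^K$ be the increments of $Z$ for the competitor, built from $\mathbf x^K$ and $\eta(t,\mathbf x^K)$. We claim that

$$\mathbb E[\pi\cdot z^K]=\mathbb E[\pi\cdot z(u^K)].\tag{4.5}$$

The components with $i=0$ coincide. Since $\mathcal T(K)=K$, the Gaussian part of $z^K_l$ differs from $\sum_\alpha(\mathbf 1_{I_l}u^K,e_\alpha)\zeta_\alpha^\top$ by a centred variable independent of $\zeta$. This difference is orthogonal to $\pi$.

For the drift part, the rowwise projection of $R_t\eta(t,\mathbf x^K)$ onto $\operatorname{span}(f_\beta)$ is $R_tH_tf$. Since $\mathbb E'[\xi|\xi^K_t]=H_t^\top\xi^K_t$, we have $R_tH_t=\mathbb E'[u^K_t\xi^\top]$. After multiplication by $\sqrt\kappa$ and integration over $I_l$, this projection is the second sum in (4.1) for $\mathbf 1_{I_l}u^K$. The rows of $\pi_l$ lie in $\operatorname{span}(f_\beta)$, so (4.5) follows.

Convexity, (4.5) and (4.4) now give

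$$\begin{aligned}\tilde{\mathcal L}(u,\eta)&=\int_0^T\mathbb E'j(u^K_t)dt+\mathbb E\varphi(w,z^K)\\&\ge\tilde{\mathcal L}(u^\sharp,\eta^\sharp)+(r,u^K-u^\sharp)+\frac{c_j}2\|u^K-u^\sharp\|^2\\&\ge\tilde{\mathcal L}(u^\sharp,\eta^\sharp)-\frac{\epsilon_1^2}{c_j}+\frac{c_j}4\|u^K-u^\sharp\|^2.\end{aligned}$$

This proves (4.3) for small $\epsilon_1$. ∎

We can now prove the main result.

**Theorem 4.3.** Let Assumption 2.1 hold, and let $N,L\to\infty$ with $N/(LT)\to\kappa\in[0,\infty)$.

(i) The function $D_\kappa$ is differentiable and strongly concave. If $\mu_\kappa$ is its maximizer on $[0,\infty)$, then $V_\kappa=D_\kappa(\mu_\kappa)$.

(ii) There is a measure $\nu_\kappa$ such that $\nu^u\to\nu_\kappa$ in $\mathcal W$ along every minimizing sequence of (2.6).

(iii) In probability,

$$\hat V\to V_\kappa,\qquad\hat\mu\to\mu_\kappa,\qquad\mathcal W(\nu^{\hat u},\nu_\kappa)\to0.$$

In particular, with $\bar u_\kappa(t)$ the mean of $\nu_\kappa$ at time $t$,

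$$\|\hat u-u^*\|^2\to\int|v-u^*(t)|^2\,\nu_\kappa(dt,dv),\qquad G(\hat u)\to G(\bar u_\kappa).$$

*Proof.* **Step 1: fixed multiplier.** Both $\mathcal L_\mu$ and $\tilde{\mathcal L}$ are at least $c_j\|u\|^2/4-C$, and they are at most $C$ at $u=0$, uniformly in $\epsilon$. So pairs within $1$ of either infimum have bounded $\|u\|$. Lemma 3.4 and (4.3) give

$$|\tilde{\mathcal L}(u^\sharp,\eta^\sharp)-D_\kappa(\mu)|\le C\epsilon^{1/4}.$$

Combine this with (4.2) and Lemma 3.5. Letting first $N\to\infty$ and then $\epsilon\to0$, we obtain $\hat D(\mu)\to D_\kappa(\mu)$ in probability.

Suppose that $\mathcal L_\mu(u,\eta)\le D_\kappa(\mu)+\epsilon'$ with $0<\epsilon'\le1$. Apply (4.3) to the pair $(u,\eta')$ of Lemma 3.4. This gives

$$\frac{c_j}4\mathcal W(\nu^u,\nu^{u^\sharp})^2\le\epsilon'+C\epsilon^{1/4}.$$

By (4.2) and Lemma 3.5 again,

$$\mathbb P\Big(\mathcal W(\nu^{\hat u_\mu},\nu^u)>3\sqrt{\epsilon'/c_j}\Big)\to0.$$

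The triangle inequality shows that $\nu^u$ is Cauchy along every minimizing sequence of $\mathcal L_\mu$, with a common limit. The measures $\nu^{\hat u_\mu}$ converge in probability to that limit.

**Step 2: the multiplier.** By (3.3), the second differences of $\hat D$ with step $x$ lie between $-Cx^2$ and $-2c_0x^2$, on events whose probability stays away from zero. These bounds pass to the deterministic limit $D_\kappa$. As $D_\kappa$ is concave, it is therefore strongly concave and differentiable.

Pointwise convergence in probability of concave functions is locally uniform. Hence $\hat\mu\to\mu_\kappa$ and $\hat V\to D_\kappa(\mu_\kappa)$. Lemma 3.2 gives $\|\hat u-\hat u_{\mu_\kappa}\|\to0$. Let $\nu_\kappa$ be the limit found in Step 1 for $\mu=\mu_\kappa$.

**Step 3: no duality gap.** Weak duality gives $V_\kappa\ge D_\kappa(\mu_\kappa)$. Along a minimizing sequence of $\mathcal L_{\mu_\kappa}$, we have for all real $\mu$

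$$D_\kappa(\mu)\le D_\kappa(\mu_\kappa)+o(1)+(\mu-\mu_\kappa)\mathcal G(u,\eta).$$

Thus $\mathcal G(u,\eta)\to D_\kappa'(\mu_\kappa)\le0$. Since $\mu_\kappa D'_\kappa(\mu_\kappa)=0$, also $\mathcal J(u,\eta)\to D_\kappa(\mu_\kappa)$.

Replace $u$ by $u-\mathcal G(u,\eta)^+\psi$. This leaves $\Sigma$ and $R$ unchanged and makes the pair feasible. The state is bounded in $L^{3/2}$ and changes by $o(1)$ in $L^3$, so the cost changes by $o(1)$. This proves (i).

Every minimizing sequence of (2.6) now minimizes $\mathcal L_{\mu_\kappa}$, which gives (ii) and the three limits in (iii). The last two limits follow because $\nu\mapsto\int\phi(t)\cdot v\,d\nu$, for $\phi\in L^2$, is $\mathcal W$-continuous on measures with time marginal $dt$. ∎

### 4.2 Sharp error estimate

**Theorem 4.4.** Let Assumption 2.1 hold, and let $N,L\to\infty$ with $N/L$ bounded. Then

$$\|\hat u-u_N\|+|\hat\mu-\mu_N|=O_P\big(\sqrt{N/L}\big).$$

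If $s_*>0$, then conversely

$$\|u_N-u^*\|+\sqrt{N/L}=O_P\big(\|\hat u-u^*\|\big).$$

In particular, if $s_*>0$ and the temporal error is $O(\Delta t)$, then $\|\hat u-u^*\|=O_P(\Delta t)$ if and only if $N^3/L$ is bounded.

*Proof.* **Step 1: the sampled gradient.** Let $F=\hat F_{\mu_N}$ and $r=F'(u_N)$. Then $r=L^{-1}\sum_\lambda\gamma^\circ_\lambda$, where $\gamma^\circ=\gamma-\mathbb E\gamma$ and $\gamma$ is given by (3.1) at $(u_N,\mu_N)$. Lemma 3.1 gives, for deterministic $v$,

$$\mathbb E(\gamma,v)^2\le C\|v\|^2,\qquad\mathbb E\|\gamma\|^4\le CN^2.\tag{4.6}$$

It also shows that the discrete adjoint $P_{k+1}$ approaches $P_{t_k}$ in $L^4$, uniformly in $k$. Therefore

$$\Delta t\,\mathbb E\|\gamma\|^2=\sum_k\mathbb E\Big|\sum_{i=0}^dB^{i\top}_{t_k}P_{k+1}\Delta W^i_k\Big|^2\to s_*.$$

To see this, approximate $B^{i\top}P$ uniformly in $L^4$ by step processes on a fixed grid, and use the $L^2$ convergence of the quadratic covariations of $W$. No adaptedness is needed.

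Expand $\|r\|^2/\kappa_N=(\Delta t/L)\sum_{\lambda,\lambda'}(\gamma^\circ_\lambda,\gamma^\circ_{\lambda'})$. By (4.6), the diagonal part has variance $O(1/L)$. The off-diagonal part has mean zero and variance $O(1/N)$. Hence

$$\|r\|^2=\kappa_N\big(s_*+o_P(1)\big).\tag{4.7}$$

**Step 2: upper bound.** We have $\|\hat u_{\mu_N}-u_N\|\le\|r\|/c_j$ and $\hat G(u_N)-G_N(u_N)=O_P(L^{-1/2})$. Complementarity in the two problems gives

$$(\hat\mu-\mu_N)\big(\hat G(\hat u)-G_N(u_N)\big)\ge0.\tag{4.8}$$

Together with (3.3), this yields $2c_0|\hat\mu-\mu_N|\le|\hat G(\hat u_{\mu_N})-G_N(u_N)|$. By Lemma 3.2,

$$\|\hat u-u_N\|+|\hat\mu-\mu_N|=O_P\big(\|r\|+L^{-1/2}\big).\tag{4.9}$$

The first claim follows from (4.7).

**Step 3: lower bound.** Put

$$v=r-\frac{(\hat G',r)}{(\hat G',\psi_N)}\psi_N.$$

Since $F'(\hat u)=-(\hat\mu-\mu_N)\hat G'$, we have $(F'(\hat u),v)=0$. By (4.6), $(r,\psi_N)=O_P(L^{-1/2})$, and $L^{-1/2}=o(\sqrt{\kappa_N})$. So

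$$(F'(u_N)-F'(\hat u),v)=\kappa_N\big(s_*+o_P(1)\big).$$

Separating the $\lambda$th summand from $r$ and using (3.2) gives $\mathbb E|S_\lambda r|^2\le CN/L+CN^2/L^2$. Hence

$$\|v\|^2+\frac1L\sum_\lambda|S_\lambda v|^2=O_P(\kappa_N).$$

A convex function $\phi$ with Lipschitz gradient satisfies $|\nabla\phi(x)-\nabla\phi(x')|^2\le C\langle\nabla\phi(x)-\nabla\phi(x'),x-x'\rangle$. Apply this to $j$ and $\Phi_{\mu_N}$. The Cauchy–Schwarz inequality and the last two displays give

$$\kappa_N^2\big(s_*+o_P(1)\big)^2\le O_P(\kappa_N)\,\big(F'(u_N)-F'(\hat u),u_N-\hat u\big).$$

By (4.8) and (4.9), the last inner product is at most $(r,u_N-\hat u)+o_P(\kappa_N)$. Since $s_*>0$, it follows that $\kappa_N=O_P(|(r,u_N-\hat u)|)$.

Finally, by (4.6),

$$|(r,u_N-\hat u)|\le\|r\|\,\|\hat u-u^*\|+O_P(L^{-1/2})\|u_N-u^*\|,$$

while $\|u_N-u^*\|\le\|\hat u-u^*\|+O_P(\sqrt{\kappa_N})$. These bounds give first $\sqrt{\kappa_N}=O_P(\|\hat u-u^*\|)$, and then the second claim. ∎

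**Corollary 4.5.** Under Assumption 2.1, $V-\kappa s_*/(2c_j)\le V_\kappa\le V$. If $\kappa s_*=0$, then $\mu_\kappa=\mu^*$ and $\nu_\kappa=\nu^{u^*}$. If $\kappa s_*>0$, then $V_\kappa<V$ and $\nu_\kappa\ne\nu^{u^*}$.

*Proof.* The pair $(u^*,0)$ is feasible with cost $V$. Lemma 2.3 and Theorem 4.3 give the first two claims. If $\kappa s_*>0$, Theorems 4.3(iii) and 4.4 show that $\nu_\kappa\ne\nu^{u^*}$. By Theorem 4.3(ii), the pair $(u^*,0)$ is then not optimal. ∎

### 4.3 Multiscale antithetic paths

Antithetic pairs $(W,-W)$ remove the term $(N/L)^{1/2}$ for Bellman recursions [8]. Here they only replace $B^{i\top}P$ in (4.7) by its odd part as a function of $W$, which need not vanish. We instead reflect the fine structure of each path while keeping its coarse structure, an idea related to [18], and we do so on several scales at once.

Let $N$ be a power of two, and set

$$\ell=\lceil\sqrt{\log_2N}\rceil,\qquad K=\lceil\log_2N/\ell\rceil,\qquad\Delta_a=\max\{T2^{-a\ell},\Delta t\}\quad(0\le a\le K).$$

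Let $W^{(a)}$ be the piecewise linear interpolation of $W$ with mesh $\Delta_a$. Replace each of the $L$ independent draws by the $2^K$ paths

$$W^\varsigma=W^{(0)}+\sum_{a=1}^K\varsigma_a\big(W^{(a)}-W^{(a-1)}\big),\qquad\varsigma\in\{-1,1\}^K.$$

The summands are independent and symmetric, so each $W^\varsigma$ has the Brownian law on the grid.

**Theorem 4.6.** Let Assumption 2.1 hold with deterministic Lipschitz coefficients. Suppose that $u^*$ is Lipschitz and $\|u_N-u^*\|\le C\Delta t$. For bounded $N/L$, the solution computed from these $2^KL$ paths satisfies

$$\|\hat u-u_N\|+|\hat\mu-\mu_N|=O_P\big(\sqrt{K2^\ell/L}\big).$$

With $L=K2^\ell N^2$, we obtain $\|\hat u-u^*\|=O_P(\Delta t)$ from at most $\ell4^\ell N^2=N^{2+o(1)}$ paths.

*Proof.* Averaging over $\varsigma$ does not increase variances. So Lemma 3.2 and (4.9) remain valid, with $\gamma$ replaced by its average $\bar\gamma$. It suffices to prove $\mathbb E\|\bar\gamma\|^2\le CK2^\ell$.

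Use the orthonormal Haar basis of $U_N$. The constant functions contribute $O(1)$. Let $e$ be a Haar function whose support has length in $(\Delta_a,\Delta_{a-1}]$, and write $\Delta=\Delta_{a-1}$. Then $e$ is supported in one cell $[\tau,\tau+\Delta]$ of the grid of mesh $\Delta$.

The response $Se$ vanishes before $\tau$ and is bounded in every $L^p$ on this cell. At time $\tau+\Delta$ it equals $\sum_{i\ge1}B^i_\tau\int e\,dW^i$, up to $O(\Delta^{1/2})$ in $L^p$. Afterwards it evolves by the Euler propagator.

By Lemma 3.1 and the hypotheses on $u^*$, both this propagator and $y^N(u_N)$ are within $O(\Delta^{1/2})$ in $L^p$ of Euler approximations of mesh $\Delta$. Those approximations depend only on $W^{(a-1)}$. Thus

$$(\gamma,e)=\big\langle\nabla\Phi_{\mu_N}(y^N(u_N)),Se\big\rangle=\sum_{i=1}^d\Xi^i(W^{(a-1)})\cdot\int e\,dW^i+\mathcal R,\qquad\|\mathcal R\|_2\le C\Delta^{1/2},$$

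for suitable functions $\Xi^i$. Changing $\varsigma_a$ preserves the interpolation of mesh $\Delta$ and changes the sign of $\int e\,dW^i$. The leading term therefore cancels in the average, and $\mathbb E(\bar\gamma,e)^2\le C\Delta_{a-1}$.

There are at most $mT/\Delta_a$ such functions $e$. Summing over $a$ gives the bound. ∎

### 4.4 Nonlinear state equations

We now drop Assumption 2.1 and the constraint (1.3). Controls take values in a compact convex set $\mathcal U\subset\mathbb R^m$. Let $V$ be the infimum of (1.1)–(1.2). Let $\hat V$ be the global minimum of the sampled Euler cost $\hat J$ over step controls, with $L$ independent paths.

**Theorem 4.7.** Let $b,\sigma$ be Lipschitz, let $h,g$ be bounded and Lipschitz, and let $j$ be continuous.

(a) For all $N$ and $L$,

$$\mathbb E\sup_u|\hat J(u)-J_N(u)|\le C\sqrt{mN/L}.$$

The constant depends only on $T$, $\operatorname{diam}\mathcal U$, and the bounds and Lipschitz constants above.

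(b) Suppose also that $b,\sigma,h,g$ are bounded with bounded derivatives up to order four, and that $j\in C^2$. Suppose that some optimal control $u^*$ is continuous with values in the interior of $\mathcal U$. Let $\Theta(t,y)$ be the expected remaining state cost under $u^*$, starting from $y$ at time $t$. Assume that, for some unit vector $e\in\mathbb R^m$, the function

$$\alpha(t,y):=\big(\partial_u\sigma(y,u^*(t))[e]\big)^\top\nabla\Theta(t,y)\quad\text{satisfies}\quad c_1:=\mathbb E\int_0^T|\alpha(t,y^*_t)|dt>0.$$

Then there is $c_2>0$ such that, as $N\to\infty$ and uniformly in $L$,

$$\mathbb E\hat V\le V-c_2\frac{\kappa_N}{1+\kappa_N}+o(1).$$

Consequently, as $N\to\infty$, $\hat V\to V$ in probability if and only if $N/L\to0$.

*Proof.* (a) For $p\ge2$, Itô's formula and Doob's inequality give, in any dimension,

$$\Big\|\sup_{s\le t}\Big|\int_0^s\phi\,dW\Big|\Big\|_p^2\le4p\int_0^t\|\phi_s\|_p^2ds.$$

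If $\max_k|u_k-v_k|\le\epsilon<1$, Gronwall's inequality therefore yields

$$\big\|\max_k|y_k(u)-y_k(v)|\big\|_p\le\epsilon\exp(C_0p).$$

Let $x=\log(1/\epsilon)\ge8C_0$ and take $p=x/(4C_0)$. By Markov's inequality, the two paths differ by more than $\sqrt\epsilon$ with probability at most $\exp(-x^2/(16C_0))$.

The difference $Y$ of their state costs is bounded, and it is at most $C\sqrt\epsilon$ outside this event. Hence $\mathbb E\exp(x^2Y^2/C_1^2)\le2$ for a large constant $C_1$. So the sub-Gaussian norm $\mathsf d(u,v):=\|Y\|_{\psi_2}$ is at most $C_1/\log(1/\epsilon)$. For $x<8C_0$ the same bound follows from boundedness.

The set $\mathcal U^N$ thus has bounded $\mathsf d$-diameter, and its covering numbers satisfy $\log\mathcal N(s)\le CmN/s$. The centred process $\hat J-J_N$ has increments of sub-Gaussian norm at most $CL^{-1/2}\mathsf d(u,v)$. Dudley's inequality [19, Section 8.1] bounds its expected oscillation by

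$$CL^{-1/2}\int_0^C\sqrt{\log\mathcal N(s)}\,ds\le C\sqrt{mN/L}.$$

At a single control, its expected absolute value is $O(L^{-1/2})$. This proves (a).

(b) We construct a control from the sample, adapting the choice of signs in [8, Example 1.1]. For small $s>0$ define, forward in time,

$$u_k=u^*(t_k)+s\varsigma_ke,\qquad\varsigma_k=-\operatorname{sign}\sum_\lambda\alpha_{k,\lambda}\cdot\Delta W_{k,\lambda},\qquad\alpha_{k,\lambda}=\alpha(t_k,y_{k,\lambda}).$$

If all $\alpha_{k,\lambda}$ vanish, use the sign of one fixed coordinate of the increments.

Condition on the sample up to time $t_k$. The sign $\varsigma_k$ is odd in the increments, so it is fair and independent of the products $\Delta W_{k,\lambda}\Delta W_{k,\lambda}^\top$. The conditional means $\mathsf m_\lambda$ of $\varsigma_k\Delta W_{k,\lambda}$ satisfy

$$\frac1L\sum_\lambda|\mathsf m_\lambda|^2=\frac2\pi\kappa_N\Delta t^2,\qquad\frac1L\sum_\lambda\alpha_{k,\lambda}\cdot\mathsf m_\lambda=-\sqrt{\frac{2\kappa_N}\pi}\,\Delta t\Big(\frac1L\sum_\lambda|\alpha_{k,\lambda}|^2\Big)^{1/2}.\tag{4.10}$$

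Write $\sigma(y,u_k)=\sigma^++\varsigma_k\sigma^-$, where $\sigma^+=\sigma(y,u^*)+O(s^2)$ and $\sigma^-=s\,\partial_u\sigma[e]+O(s^2)$.

The function $\Theta$ solves the backward Kolmogorov equation for $u^*$ with source $h$ and terminal value $g$. Its time derivative and first two space derivatives are bounded and uniformly continuous. Expand $\Theta(t_{k+1},y_{k+1,\lambda})-\Theta(t_k,y_{k,\lambda})$ by Taylor's formula. The expected remainder is $o(\Delta t)$, uniformly in $L$, since $|y_{k+1,\lambda}-y_{k,\lambda}|\le C(\Delta t+|\Delta W_{k,\lambda}|)$.

By the symmetry of $\varsigma_k$, the drift term, the second order term and the control cost agree in expectation with those for $u^*$, up to $O(s^2\Delta t)$. The first order noise term is given by (4.10). Summing over $k$,

$$\mathbb E\hat J(u)\le V-s\sqrt{\frac{2\kappa_N}\pi}\sum_k\frac{\Delta t}L\sum_\lambda\mathbb E|\alpha_{k,\lambda}|+Cs^2(1+\sqrt{\kappa_N})+o(1).$$

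Let $\mathsf e_k$ be the mean square distance, averaged over $\lambda$, between $y_{k,\lambda}$ and the Euler path for $u^*$. The first identity in (4.10) gives

$$\mathsf e_{k+1}\le(1+C\Delta t)\mathsf e_k+Cs^2(1+\kappa_N)\Delta t.$$

Since $\alpha$ is Lipschitz in $y$, the double sum above is at least $c_1-Cs\sqrt{1+\kappa_N}-o(1)$. Choose $s=s_0\sqrt{\kappa_N}/(1+\kappa_N)$ with a small fixed $s_0$. Then $u$ takes values in $\mathcal U$, and the bound on $\mathbb E\hat V$ follows.

As $\hat V$ is bounded, consistency forces $\kappa_N\to0$. Conversely, $\min J_N\to V$ by the uniform convergence of the Euler scheme and the density of step controls. So (a) gives consistency when $N/L\to0$. ∎

## 5 Examples

In all three examples $T=1$, $j(u)=u^2/2$, $\alpha>0$ is a constant, and

$$dy_t=u\,dt+\alpha u\,dW_t,\qquad y_0=0.$$

**Example 5.1 (violation of the state constraint).** Let $h=g=0$, $c=1$ and $\delta<0$. Then $u^*=3\delta(1-t)$, $V=3\delta^2/2$ and $\mu^*=-3\delta$. In the limit problem,

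$$\mathcal G=\int_0^1(1-t)(\bar u_t+\alpha\mathbb E\theta_t)dt-\delta,\qquad|\mathbb E\theta_t|\le\sqrt\kappa|R_t|,\qquad\mathbb E'u_t^2\ge\bar u_t^2+|R_t|^2.$$

By the Cauchy–Schwarz inequality, an optimal pair is

$$u(t,\xi)=u^*(t)\frac{1+\alpha\sqrt\kappa\,\xi}{1+\alpha^2\kappa},\qquad\eta=1.$$

Theorem 4.3 gives

$$\hat V\to\frac V{1+\alpha^2\kappa},\qquad\hat\mu\to\frac{\mu^*}{1+\alpha^2\kappa},\qquad G(\hat u)\to\frac{\alpha^2\kappa\,|\delta|}{1+\alpha^2\kappa}.$$

The constraint holds exactly on the sample, but for $\kappa>0$ the true system violates it by a fixed amount. These limits can also be checked directly, since $\hat u$ is the projection of zero onto a random half-space.

**Example 5.2 (a drift that uses the future).** Let $h=0$ and $g(y)=(y-1)^2/2$, with $\delta$ so large that the constraint is inactive. Put $x=\int\bar u\,dt$ and $v^2=\int\Sigma\,dt$. The triangle inequality in $L^2(\Omega)$ and (2.5) give the lower bound in

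$$V_\kappa=\frac12\min_{x\in\mathbb R,\ v\ge0}\Big\{x^2+v^2+\Big(\sqrt{(1-x)^2+\alpha^2(x^2+v^2)}-\alpha\sqrt\kappa\,v\Big)_+^2\Big\}.$$

Equality holds for $u=x+v\xi$, with $\eta_t$ a suitable positive multiple of $1-x-\alpha xW_1-\alpha vX_1$. The drift thus depends on the terminal noise from time zero onward.

The true value is $V=(1+\alpha^2)/(4+2\alpha^2)$, whereas $V_\kappa\le2/(\alpha^2\kappa)$ for $\kappa\ge2$. For large $\kappa$, a control of small norm brings the sampled terminal states close to the target in mean square, although its true cost is close to $1/2$.

**Example 5.3 (the regression algorithm).** Let $h(y)=y$ and $g=0$, with the constraint inactive, so that $u^*=-(1-t)$. Apply Algorithm 1 of [1] with independent paths and any regression spaces containing the constants. The regression for the first adjoint component returns $1-t_k$ exactly. Regression also preserves sample means, so the iteration converges to

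$$u_k=-(1-t_k)-\alpha(1-t_{k+1})\frac1{L\Delta t}\sum_\lambda\Delta W_{k,\lambda}.$$

Therefore

$$\mathbb E\|u-u^*\|^2=\frac{\alpha^2N}{3L}\big(1+o(1)\big)+O(\Delta t^2).$$

With $L=N^2$ the order is one half, and first order requires $L$ to be at least of order $N^3$. This does not contradict the bound in [1], which keeps the simulation errors of the regression on its right-hand side.

## 6 Conclusion

For linear-convex SOCPs with an expected integral state constraint, we have identified what the pathwise gradient projection method computes when the numbers of time steps and fixed paths are proportional. The limit is a randomized control problem with an anticipative drift, and its value is the true one exactly when $\kappa s_*=0$. For $s_*>0$ and bounded $N/L$, the sampling error of the control has exact order $(N/L)^{1/2}$. Under additional regularity, multiscale reflection reduces the number of paths for first order accuracy from order $N^3$ to $N^{2+o(1)}$. For the nonlinear problems of Theorem 4.7(b), the consistency threshold is again $N/L\to0$. The exact proportional limit remains open for nonlinear state equations and for regression-based gradients.
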